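# A Min-Max Theorem for 2-Matchings Excluding Prescribed Cycles in General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

For a family $\mathcal U$ of vertex sets, a simple 2-matching is $\mathcal U$-free if it has at most $|U|-1$ edges inside each $U\in\mathcal U$. Takazawa proved a min-max theorem for such 2-matchings when the graph is bipartite and each member of $\mathcal U$ induces a Hamilton-laceable graph. We prove a min-max theorem for arbitrary graphs in which each member induces a Hamilton-connected graph. The members may have any size and may overlap in any way. The proof also covers the bipartite Hamilton-laceable case, where it yields Takazawa's formula. Its main step shows that, in both cases, the degree sequences of $\mathcal U$-free 2-matchings form a jump system.

Under an additional condition on the vertex-deleted subgraphs of the members, we give a polynomial-time algorithm in an oracle model. Without that condition, exponentially many oracle calls can be necessary, even when every member induces a complete graph.

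## 1 Introduction

A Hamilton cycle is a connected 2-factor. Matching theory solves the problem that remains when connectivity is dropped, and it is natural to ask how many subtours can be excluded before this theory breaks down. Takazawa [16] put the question in the following form.

Let $G=(V,E)$ be a simple graph. For $b\in\{0,1,2\}^V$, a *$b$-matching* is a set $F\subseteq E$ with $\deg_F\le b$. A *2-matching* is the case $b\equiv2$. We write $E[U]$ and $F[U]$ for the edges of $E$ and $F$ with both ends in $U$.

**Definition 1** ([16])**.** A set $U\subseteq V$ is *closed* in a 2-matching $F$ if $|F[U]|=|U|$, that is, if $U$ is the vertex set of a union of cycles of $F$. For $\mathcal U\subseteq 2^V$, the 2-matching $F$ is *$\mathcal U$-free* if no member of $\mathcal U$ is closed in $F$.

We assume throughout that members have at least three vertices, since smaller nonempty sets are never closed. Maximizing the size of a $\mathcal U$-free 2-matching includes the Hamilton cycle problem, so some hypothesis on the members is needed.

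### 1.1 Previous Work

For square-free 2-matchings in bipartite graphs, Király [9] proved a min-max theorem, and Hartvigsen [5] and Pap [14] designed algorithms. Takazawa [16] extended these results to all families whose members induce Hamilton-laceable subgraphs of a bipartite graph. He later treated $t$-matchings and vertex-induced weights, again in bipartite graphs [17].

In general graphs, the known results concern small forbidden subgraphs. For triangles, Hartvigsen [6] gave a polynomial algorithm and a min-max theorem, Paluch [13] proposed another algorithm, and Mömke [11] recently solved the weighted problem. For triangles and squares together, Noguchi and Terao [12] gave an approximation scheme. Excluding all cycles of length at most five is NP-hard (see [3]).

Other forbidden subgraphs of bounded size have been handled when the degrees are bounded [1, 7] or when the subgraphs are essentially edge-disjoint [7]. Degree sequences are known to form a jump system when triangles [4], or triangles and squares [10], are excluded.

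### 1.2 Our Contribution

As noted in [16], Hamilton-laceability is the bipartite analogue of Hamilton-connectivity. We show that Hamilton-connectivity suffices for a min-max theorem in every graph.

1. **A min-max theorem (Theorem 7).** If all members induce Hamilton-connected graphs, then the optimum is certified by an edge-disjoint subfamily, some marked vertices in its members, and an ordinary $b$-matching bound for the remaining edges. There is no restriction on the degrees of $G$ or on the sizes and intersections of the members. The theorem also holds under the hypothesis of [16], and there it gives the formula of [16].

2. **An exchange theorem (Theorem 11).** Under either hypothesis, the degree sequences of $\mathcal U$-free 2-matchings form a jump system. For triangles this is a theorem of Cunningham [4].

3. **An algorithm and a lower bound (Theorems 15 and 16).** For Hamilton-connected members satisfying a further condition (Definition 13), a maximum solution can be found in polynomial time. Here $\mathcal U$ is given by an oracle, and a subroutine supplies suitable paths and 2-factors inside a member. Without the further condition, exponentially many oracle calls may be needed. The same lower bound holds for Hamilton-laceable members in nonbipartite graphs, so the oracle algorithm of [16] cannot be extended to all graphs.

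Two cases are not settled here. We do not obtain a polynomial algorithm for every explicitly listed family of Hamilton-connected members. Also, the min-max theorem does not cover Hamilton-laceable members of nonbipartite graphs.

Several ingredients have precedents. Iwamasa, Kobayashi, and Takazawa [7] describe edge-disjoint forbidden subgraphs by jump systems. Mömke [11] also concentrates on the constraints whose removal raises the optimum. The algorithm uses Pap's way of shrinking [14], as does [16], and the shrunk objects resemble the triangle clusters of Cornuéjols and Pulleyblank [3]. The lower bound hides a single solution, as in the oracle bound for matroid parity [8]. What lets us treat arbitrary overlaps is the parity argument of Lemmas 4 and 10.

### 1.3 Organization of the Paper

Section 2 fixes the hypothesis and proves two lemmas on gluing 2-matchings. Section 3 states the min-max theorem and proves its easy direction. Section 4 proves the exchange theorem and the other direction. Section 5 contains the algorithm and the lower bound.

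## 2 Hamilton-Connected Graphs

A graph is *Hamilton-connected* if any two distinct vertices are the ends of a Hamilton path. Examples are complete graphs, wheels, and 4-connected planar graphs [18]. A bipartite graph with color classes of equal size is *Hamilton-laceable* if any two vertices of different colors are the ends of a Hamilton path. Members with unequal color classes are never closed and can be ignored.

**Definition 2.** The pair $(G,\mathcal U)$ is *admissible* if one of the following holds.

- **(A)** $G[U]$ is Hamilton-connected for every $U\in\mathcal U$.
- **(B)** $G$ is bipartite and $G[U]$ is Hamilton-laceable for every $U\in\mathcal U$.

A *proper pair* consists of two distinct vertices, which in case (B) must have different colors.

In both cases $G[U]$ has a Hamilton path between every proper pair in $U$. In particular, every edge of $G[U]$ lies on a Hamilton cycle of $G[U]$.

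Our inductions split the graph at an inclusionwise maximal member $U$. Put
$$G^U=G-E[U],\qquad \mathcal U^U=\{W\in\mathcal U\mid E[W]\cap E[U]=\emptyset\}.$$
Then $(G^U,\mathcal U^U)$ is admissible and $|\mathcal U^U|<|\mathcal U|$. A $\mathcal U^U$-free 2-matching of $G^U$ is called *outer*. In the next two lemmas, $(G,\mathcal U)$ is admissible and $U$ is a maximal member. We write $\chi$ for characteristic vectors.

**Lemma 3.** *Let $M$ be outer, and suppose that $\deg_M\le\chi_u+\chi_v$ on $U$ for a proper pair $u,v\in U$. If $P$ is a Hamilton path of $G[U]$ from $u$ to $v$, then $M\cup P$ is a $\mathcal U$-free 2-matching.*

*Proof.* The degree condition makes $M\cup P$ a 2-matching. Suppose that a member $W$ is closed in it. If $W$ is disjoint from $U$, then $W\in\mathcal U^U$ and $W$ is closed in $M$, a contradiction. Otherwise $W$ contains the whole component through $P$, and so $W=U$ by maximality. But $M\cup P$ has only $|U|-1$ edges inside $U$. □

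If the edges chosen inside $U$ do not form a Hamilton path, a member overlapping $U$ may become closed. The next lemma shows that this can be detected by parity.

**Lemma 4.** *Let $M$ be outer and let $N\subseteq E[U]$ be a $\mathcal U$-free 2-matching. Suppose that $F=M\cup N$ is a 2-matching but is not $\mathcal U$-free. Then some outer $M'$ has the same degrees as $M$ outside $U$ and has degree one at some vertex of $U$.*

*Proof.* Let $W\in\mathcal U$ be closed in $F$. Since $M$ is outer, $W$ contains an edge $e\in E[U]$. Since $N$ is $\mathcal U$-free, $W\not\subseteq U$.

Take a Hamilton cycle $C$ of $G[W]$ through $e$, and put
$$F'=(F\setminus F[W])\cup C,\qquad M'=F'\setminus E[U].$$
Then $F'$ has the same degrees as $F$. As $e\notin M'$, every cycle of $M'$ is a cycle of $M$, and hence $M'$ is outer. The cycle $C$ has edges both in and outside $E[U]$. Thus some vertex of $U$ meets one edge of each kind, and its degree in $M'$ is one. □

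## 3 A Min-Max Theorem

Let $\nu(G,\mathcal U,b)$ be the maximum size of a $\mathcal U$-free $b$-matching, and put $\nu(G,b)=\nu(G,\emptyset,b)$. The latter is given by a classical formula deriving from Tutte's factor theorem. Loops and parallel edges are allowed in it, a loop contributing two to the degree.

**Theorem 5** (see [15, Chapter 33])**.** *For every graph $G$,*
$$\nu(G,b)=\min_{X,Y}\Big\{b(X)+|E[Y]|+\sum_K\Big\lfloor\tfrac12\big(b(K)+|E[K,Y]|\big)\Big\rfloor\Big\}.$$
*Here $X,Y\subseteq V$ are disjoint, $K$ ranges over the components of $G-X-Y$, and $E[K,Y]$ is the set of edges between $K$ and $Y$.*

We now define the certificates for $\mathcal U$-free $b$-matchings. The word "tooth" is borrowed from the comb inequalities of the traveling salesman problem.

**Definition 6.** A subset $S_U$ of a member $U$ is *irremovable* if there is no $T\subseteq S_U$ such that $G[U\setminus T]$ has a $\mathcal U$-free 2-factor. The graph with no vertices is regarded as having one.

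A *tooth system* for $(G,\mathcal U,b)$ consists of a subfamily $\mathcal T\subseteq\mathcal U$, whose members are called *teeth*, and an irremovable set $S_U\subseteq U$ for each tooth $U$. We require that the edge sets $E[U]$ of the teeth be pairwise disjoint and that $b=2$ on every tooth. We write
$$S=\bigcup_{U\in\mathcal T}S_U,\qquad G_{\mathcal T}=G-\bigcup_{U\in\mathcal T}E[U].$$

The empty set is always irremovable. In a triangle, the irremovable sets are exactly the proper subsets.

**Theorem 7.** *Let $(G,\mathcal U)$ be admissible and let $b\in\{0,1,2\}^V$. Then*
$$\nu(G,\mathcal U,b)=\min\Big\{\sum_{U\in\mathcal T}(|U|-1)+\nu(G_{\mathcal T},\,b-\chi_S)\Big\},\tag{1}$$
*where the minimum is taken over all tooth systems.*

Substituting Theorem 5 for the last term gives a formula of Tutte–Berge type. One direction of (1) needs no hypothesis on $(G,\mathcal U)$.

**Lemma 8.** *For every $\mathcal U$-free $b$-matching $F$ and every tooth system, $|F|$ is at most the expression minimized in (1).*

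*Proof.* Put $M=F\cap E(G_{\mathcal T})$ and $T=\{u\in S\mid \deg_M(u)=2\}$. Deleting at most $|T|$ edges from $M$ leaves a $(b-\chi_S)$-matching. Hence
$$|M|\le\nu(G_{\mathcal T},b-\chi_S)+|T|.$$
For a tooth $U$, put $T_U=T\cap S_U$. No edge of $F[U]$ meets $T_U$, so $F[U]$ is a $\mathcal U$-free 2-matching of $G[U\setminus T_U]$. It is not a 2-factor of that graph, because $S_U$ is irremovable. Therefore
$$|F[U]|\le|U|-|T_U|-1.$$
Add these inequalities and use $\sum_U|T_U|\ge|T|$. □

Two examples with $b\equiv2$ show what is new in the nonbipartite case.

- Take a triangle $U$, glue a copy of $K_4$ at each of two of its vertices, and let $\mathcal U=\{U\}$. The optimum is $8$. It is certified by letting $S_U$ be these two vertices, and no tooth system with $S=\emptyset$ certifies it.
- Take two copies of $K_4$ sharing one vertex, and let both be members. The optimum is $6$, and both members are needed as teeth. Thus teeth cannot be required to be vertex-disjoint.

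**Corollary 9.** *Let $(G,\mathcal U)$ be admissible.*

(i) *Some subfamily $\mathcal U'\subseteq\mathcal U$ with pairwise edge-disjoint maximal members satisfies $\nu(G,\mathcal U',b)=\nu(G,\mathcal U,b)$.*

(ii) *Suppose that $\mathcal U$ is listed explicitly, and that its members have bounded size or that no member contains another. Then optimality has a certificate that can be checked in polynomial time.*

*Proof.* Take a tooth system attaining (1). For (i), let $\mathcal U'$ consist of the members contained in a tooth. The system is also a tooth system for $\mathcal U'$, so Lemma 8 applies.

For (ii), only irremovability needs checking. For bounded size this is done by enumeration. If no member contains another, we must check that $G[U\setminus T]$ has no 2-factor for any nonempty $T\subseteq S_U$. Glue a copy of $K_4$ to $G[U]$ at each vertex of $S_U$. For each $u\in S_U$ in turn, delete the edges of $E[U]$ at $u$ and test for a 2-factor. □

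We complete the proof of Theorem 7 in the next section.

## 4 Jump Systems and the Proof of the Min-Max Theorem

### 4.1 An Exchange Theorem

For $x,y\in\mathbf Z^V$, an *$(x,y)$-step* is a vector $s=\pm\chi_v$ with $\|x+s-y\|_1<\|x-y\|_1$. A nonempty finite set $J\subseteq\mathbf Z^V$ is a *constant-parity jump system* if it has the following property:

> For all $x,y\in J$ and every $(x,y)$-step $s$, there is an $(x+s,y)$-step $t$ with $x+s+t\in J$.

We simply say *jump system* below. We use the following facts from Bouchet and Cunningham [2]. Jump systems are closed under negation, under Minkowski sums, and under nonempty intersections with boxes. The degree sequences of the edge subsets of a graph form a jump system, and hence so do those of its 2-matchings.

**Lemma 10.** *Let $O\subseteq\{0,1,2\}^U$ be a jump system that contains $0$ and contains no vector $\chi_u+\chi_v$ with $u\ne v$. Then $O=\{2\chi_T\mid T\subseteq R\}$ for some $R\subseteq U$.*

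*Proof.* Suppose that some $d\in O$ has an odd coordinate, and choose such a $d$ with least sum. The number of its odd coordinates is even. We make an exchange from $d$ toward $0$.

If $d$ has a coordinate equal to $2$, take the first step there. Otherwise $d$ has at least four coordinates equal to $1$, and we take any first step. In both cases the resulting vector still has an odd coordinate, contrary to the choice of $d$.

Thus all coordinates are even, and the two steps of any exchange lie in the same coordinate. Consequently, any coordinate of a vector in $O$ may be replaced by the corresponding coordinate of another vector in $O$. Since $0\in O$, the claim follows with $R$ the union of the supports. □

In case (B), call a vector *balanced* if its sums over the two color classes agree. Degree sequences are balanced. If all vectors of $O$ are balanced, it suffices in Lemma 10 to exclude proper pairs $u,v$, and the conclusion is $R=\emptyset$.

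Let $J(G,\mathcal U)$ denote the set of degree sequences of the $\mathcal U$-free 2-matchings of $G$.

**Theorem 11.** *If $(G,\mathcal U)$ is admissible, then $J(G,\mathcal U)$ is a jump system.*

*Proof.* We use induction on $|\mathcal U|$, over all graphs. The case $\mathcal U=\emptyset$ was recalled above. Let $U$ be a maximal member. By induction, $J_{\rm out}=J(G^U,\mathcal U^U)$ is a jump system.

**Step 1: the inside of $U$.** Let $J_{\rm in}$ be the set of degree sequences of the $\mathcal U$-free 2-matchings of $G[U]$. We show that it is a jump system.

Let $J'$ be the corresponding set when only the members properly contained in $U$ are excluded. By induction $J'$ is a jump system, and $J_{\rm in}=J'\setminus\{2\chi_U\}$. Take $x,y\in J_{\rm in}$ and an $(x,y)$-step $s$. The exchange in $J'$ suffices unless it produces $2\chi_U$.

In that event $x+s=2\chi_U-\chi_v$ for some $v$ with $y(v)=2$. Since $y\neq2\chi_U$, there is a vertex $w\in U$ with $y(w)<2$ such that $v,w$ is a proper pair. In case (B) this uses that $y$ is balanced. Now $-\chi_w$ is an $(x+s,y)$-step, and $x+s-\chi_w$ is the degree sequence of a Hamilton path of $G[U]$. Thus it belongs to $J_{\rm in}$.

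**Step 2: a normalization.** Let $x,y\in J(G,\mathcal U)$ and let $s$ be an $(x,y)$-step. We may assume that $x=y=2$ on $U$.

To see this, attach an ordered pair of pendant edges to each $u\in U$. Extend realizations of $x$ and $y$ by the first $2-x(u)$ and the first $2-y(u)$ of these edges, respectively. Steps at $u$ correspond to steps of the opposite sign at its pendant vertices. Deleting the pendant edges turns an exchange for the extended vectors into an exchange for $x$ and $y$. Admissibility and $|\mathcal U|$ are unchanged.

Let $Z$ be the set of vectors $x+s+t$, for $(x+s,y)$-steps $t$, that are degree sequences of 2-matchings of $G$. All of them equal $2$ on $U$. Suppose, for a contradiction, that
$$Z\cap J(G,\mathcal U)=\emptyset.\tag{2}$$

**Step 3: the outside of $U$.** Define
$$O=\{\deg_M|_U\ \mid\ M\text{ is outer and }\deg_M\text{ agrees outside }U\text{ with some }z\in Z\}.$$
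By induction, some $z\in Z$ is the degree sequence of a $(\mathcal U\setminus\{U\})$-free 2-matching. By (2), $U$ is closed in this 2-matching. Deleting its edges inside $U$ shows that $0\in O$.

Distinct vectors of $Z$ differ by one in exactly two coordinates, so $Z$ is a jump system. The same holds for the set $Z_0$ obtained by setting the coordinates in $U$ to zero. The set $O$ consists of the vectors of $J_{\rm out}+(-Z_0)$ that vanish outside $U$. Hence $O$ is a jump system. In case (B) its vectors are balanced.

By Lemma 3 and (2), $O$ contains no $\chi_u+\chi_v$ with $u,v$ a proper pair. Lemma 10 now shows that every vector of $O$ has only even coordinates.

**Step 4: gluing.** Regard $J_{\rm in}$ as a subset of $\mathbf Z^V$. By Step 1, $J_{\rm in}+J_{\rm out}$ is a jump system, and it contains $x$ and $y$. Hence it contains $z=x+s+t$ for some $(x+s,y)$-step $t$.

Write $z=\deg_N+\deg_M$, where $N\subseteq E[U]$ is $\mathcal U$-free and $M$ is outer. Since $z$ lies between $x$ and $y$, the set $M\cup N$ is a 2-matching, and so $z\in Z$. By (2) it is not $\mathcal U$-free. Lemma 4 then gives a vector of $O$ with a coordinate equal to one, contradicting Step 3. □

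**Corollary 12.** *Let $(G,\mathcal U)$ be admissible and let $F$ be a $\mathcal U$-free $b$-matching that is not maximum. Then some $\mathcal U$-free $b$-matching has degree sequence $\deg_F+\chi_u+\chi_v$, where possibly $u=v$.*

*Proof.* Work in the jump system $\{y\in J(G,\mathcal U)\mid y\le b\}$, and put $x=\deg_F$. Among the vectors with larger sum than $x$, choose $y$ closest to $x$. If $y(w)<x(w)$ for some $w$, an exchange from $y$ starting with $\chi_w$ gives a closer vector without decreasing the sum. Hence $y\ge x$, and one exchange from $x$ toward $y$ gives the required vector. □

### 4.2 Proof of Theorem 7

By Lemma 8, it remains to find a tooth system of value $k=\nu(G,\mathcal U,b)$. We use induction on $|\mathcal U|$. If $\mathcal U=\emptyset$, take $\mathcal T=\emptyset$. Otherwise let $U$ be a maximal member.

If $\nu(G,\mathcal U\setminus\{U\},b)=k$, we apply induction to $\mathcal U\setminus\{U\}$. A set that is irremovable for this subfamily is also irremovable for $\mathcal U$.

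So assume that a $(\mathcal U\setminus\{U\})$-free $b$-matching $F_0$ has more than $k$ edges. Then $U$ is closed in $F_0$, and in particular $b=2$ on $U$. Deleting an edge of $F_0[U]$ leaves a $\mathcal U$-free $b$-matching, so $|F_0|=k+1$. Put
$$M_0=F_0\setminus E[U],\qquad k_0=|M_0|=k+1-|U|.$$
The 2-matching $M_0$ is outer and has degree zero on $U$. Since there is no $\mathcal U$-free $b$-matching of size $k+1$, Lemma 3 gives the following.

> $(*)$ No outer $b$-matching of size $k_0+1$ has its degrees on $U$ bounded by $\chi_u+\chi_v$ for a proper pair $u,v\in U$.

Let $O$ be the set of restrictions $\deg_M|_U$ over all outer $M$ that have the same degrees as $M_0$ outside $U$. By Theorem 11, $O$ is a jump system. It contains $0$, and its vectors are balanced in case (B). By $(*)$ and Lemma 10,
$$O=\{2\chi_T\mid T\subseteq S_U\}\tag{3}$$
for some $S_U\subseteq U$. In case (B) we have $S_U=\emptyset$.

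**Claim 1.** *The set $S_U$ is irremovable.*

Suppose that $N$ is a $\mathcal U$-free 2-factor of $G[U\setminus T]$ with $T\subseteq S_U$. Let $M$ realize $2\chi_T\in O$. Then $M\cup N$ is a $b$-matching of size $(k_0+|T|)+(|U|-|T|)=k+1$, so it is not $\mathcal U$-free. Lemma 4 gives a vector of $O$ with a coordinate equal to one, contrary to (3).

**Claim 2.** *For $b'=b-\chi_{S_U}$ we have $\nu(G^U,\mathcal U^U,b')=k_0$.*

The set $M_0$ is an outer $b'$-matching. If it is not maximum, Corollary 12 gives an outer $b'$-matching with degree sequence $\deg_{M_0}+\chi_u+\chi_v$. If $u$ and $v$ both lie in $U$, then (3) forces $u=v\in S_U$, which violates $b'(u)=1$. Otherwise this $b'$-matching has total degree at most one on $U$, which contradicts $(*)$.

By Claim 2 and induction, $(G^U,\mathcal U^U,b')$ has a tooth system of value $k_0$. Its teeth share no edge with $U$. They also avoid $S_U$, because $b'=2$ on them. Their irremovable sets remain irremovable for $(G,\mathcal U)$. Adding the tooth $U$ with the set $S_U$ gives a tooth system for $(G,\mathcal U,b)$ of value $k_0+|U|-1=k$. □

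### 4.3 The Bipartite Case

We verify that the theorem of [16] follows. Assume (B) and $b\equiv2$, and take the tooth system constructed above, for which $S=\emptyset$. By the König-type formula for bipartite $b$-matchings [15, Chapter 21], some $X\subseteq V$ satisfies
$$\nu(G_{\mathcal T},b)=2|X|+|E(G_{\mathcal T}-X)|.$$

Consider the stage at which a tooth $U$ is chosen. The 2-matching $M_0$ misses $U$ and attains the bound given by the later teeth. It therefore saturates $X$, contains every edge of $G_{\mathcal T}-X$, and has $|W|-1$ edges in every later tooth $W$.

It follows that $U$ avoids $X$ and meets no edge of $G_{\mathcal T}-X$. It also avoids every later tooth $W$, since otherwise $M_0[W]$ would be a 2-factor on an odd number of vertices. So every tooth is a component of $G-X$.

The other components have maximum degree at most two, as their edges lie in every maximum 2-matching of $G_{\mathcal T}$. Moving one of their vertices of degree two into $X$ does not change the value. We may thus assume that they are single vertices or single edges. The value is then $|V|+|X|-c$, where $c$ counts the components of $G-X$ that are single vertices, single edges, or members of $\mathcal U$. This is the formula of [16], with single vertices and edges counted as in [9].

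## 5 A Combinatorial Algorithm

In this section $b\equiv2$ and $n=|V|$. As in [16], the family may be exponentially large and is accessed through an oracle. Given a 2-matching, our oracle returns a closed member or reports that there is none.

**Definition 13.** A cycle is *harmless* if it is not a component of a 2-factor of $G[W]$ for any $W\in\mathcal U$. The pair $(G,\mathcal U)$ is *robust* if it satisfies (A) and the following condition: whenever $U\in\mathcal U$ and $u\in U$ has at least two neighbors outside $U$, the graph $G[U\setminus\{u\}]$ has a 2-factor consisting of harmless cycles.

A pair satisfying (A) is robust in each of the following situations.

- All members have the same size $p\ge4$ and induce graphs that stay Hamiltonian when any vertex is deleted, such as complete graphs or wheels. Indeed, a cycle of length $p-1$ cannot be part of a 2-factor on $p$ vertices.
- The graph $G$ has maximum degree at most four and all members have at least four vertices. Indeed, a Hamilton-connected graph on at least four vertices has minimum degree at least three.

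We assume a subroutine that returns, for a given member, the Hamilton paths of (A) and the 2-factors of Definition 13. For members of bounded size, enumeration provides it.

### 5.1 Algorithm Description

The algorithm maintains a partition of $V$ into *pieces*. A piece $Q$ is either a single vertex or the vertex set of a connected subgraph $(Q,E_Q)$ each of whose blocks is $G[B]$ for some $B\in\mathcal U$. We call these sets $B$ the *blocks* of $Q$. For a single vertex, $E_Q=\emptyset$. In both cases
$$\sum_B(|B|-1)=|Q|-1,\tag{4}$$
where the sum is over the blocks of $Q$.

Let $H$ be the multigraph obtained from $G$ by contracting each $E_Q$. Its nodes are the pieces. Its edges are the edges of $G$ lying in no $E_Q$, and some of them may be loops.

**Expansion.** Let $M$ be a 2-matching of $H$ and let $Q$ be a piece with more than one vertex. If $Q$ has degree two in $M$, let $x,y\in Q$ be the vertices at which the edges of $M$ attach, where possibly $x=y$. Otherwise choose distinct $x,y\in Q$ including the attachment vertex, if there is one.

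Concatenate Hamilton paths of the blocks lying between $x$ and $y$ to form an $x$–$y$ path $P_Q$. If $x=y$, this path is a single vertex. For every other block $B$, let $c_B$ be its vertex nearest to $P_Q$, and take a 2-factor of $G[B\setminus\{c_B\}]$ with harmless cycles.

Such a 2-factor exists because $c_B$ has two neighbors outside $B$. Indeed, either $c_B$ lies in another block, or $c_B=x=y$ meets two edges of $M$.

Adding all these edges to $M$ gives a 2-matching of $G$, called an *expansion* of $M$. By (4), its size is
$$|M|+\sum_Q(|Q|-1).\tag{5}$$
We call $M$ *feasible* if its expansion is $\mathcal U$-free. Harmless cycles are never part of a closed member. Every other cycle of the expansion comes from a cycle of $M$, which determines its vertex set. Thus feasibility depends only on the cycles of $M$, and subsets of a feasible set are feasible.

**The algorithm.** Start with singleton pieces and $M=\emptyset$.

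**Step 1.** If $M$ is a maximum 2-matching of $H$, return an expansion of $M$. Otherwise find an augmenting trail $e_1,f_1,\dots,e_l,f_l,e_{l+1}$, with $e_i\notin M$ and $f_i\in M$. Define the 2-matchings
$$M_0=M,\qquad M_i=M_{i-1}+e_i-f_i\ \ (1\le i\le l),\qquad M_{l+1}=M_l+e_{l+1}.$$
If all of them are feasible, go to Step 2. Otherwise go to Step 3.

**Step 2 (Augmentation).** Replace $M$ by an expansion of $M_{l+1}$, reset the pieces to singletons, and go to Step 1.

**Step 3 (Shrinking).** Let $M_i$ be the first infeasible one, and let $W$ be a member closed in its expansion. Let $\mathcal N$ be the set of pieces meeting $W$. Merge them into one piece, whose blocks are $W$ and the old blocks of these pieces that are not contained in $W$. Let $M$ consist of the edges of $M_{i-1}$ that do not have both ends in $\mathcal N$, and go to Step 1.

**Lemma 14.** *Step 3 produces a piece and a feasible 2-matching, and it preserves the quantity (5). The new piece has degree at most one in $M$.*

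*Proof.* For each nonsingleton $Q\in\mathcal N$, the set $W\cap Q$ is the vertex set of $P_Q$. So the blocks along $P_Q$ are contained in $W$, and every other block meets $W$ in at most one vertex. Hence the merged subgraph has the stated blocks.

The nodes in $\mathcal N$ are exactly the nodes of some cycles of $M_i$. One of these cycles contains $e_i$, because $M_i-e_i$ is feasible. If $i\le l$, then $f_i$ joins an end of $e_i$ to a node of degree at most one in $M_i$, and that node is not in $\mathcal N$.

Therefore $M_{i-1}$ has $|\mathcal N|-1$ edges inside $\mathcal N$, and at most one edge, namely $f_i$, leaving $\mathcal N$. The first term of (5) decreases by $|\mathcal N|-1$ and the second increases by the same amount. Finally, every cycle of the new $M$ avoids the new piece and is a cycle of $M_{i-1}$. So the new $M$ is feasible. □

### 5.2 Proof for Optimality

Suppose that the algorithm stops, and let $k$ be the value of (5). Take $X$ and $Y$ attaining the minimum in Theorem 5 for the final multigraph $H$.

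Let $F$ be any $\mathcal U$-free 2-matching of $G$, and put $F'=F\cap E(H)$. For a piece $Q$, let $d(Q)$ be its degree in $F'$ and define
$$\sigma(Q)=|Q|-1-|F\cap E_Q|.$$
By (4) we have $\sigma(Q)\ge0$. Summing the degrees of $F$ over $Q$ gives $d(Q)\le2+2\sigma(Q)$.

We now count the edges of $F'$. At most $\sum_{Q\in X}d(Q)$ of them meet $X$, and at most $|E_H[Y]|$ lie inside $Y$. For a component $K$ of $H-X-Y$, the number lying inside $K$ or joining $K$ to $Y$ is at most
$$\Big\lfloor\tfrac12\big(2|K|+|E_H[K,Y]|\big)\Big\rfloor+\sum_{Q\in K}\sigma(Q).$$
Adding the edges of $F$ in the sets $E_Q$, we obtain
$$|F|\le k+\sum_{Q\in X}\big(d(Q)-2\big).\tag{6}$$

We claim that all pieces in $X$ are singletons. Otherwise, let $Q^*$ be the most recently created nonsingleton piece in $X$. Let $F$ be an expansion of the 2-matching held just after $Q^*$ was created. By Lemma 14, $F$ is $\mathcal U$-free, $|F|=k$, and $d(Q^*)\le1$. All other pieces in $X$ already existed at that time, so they satisfy $d(Q)\le2$. This contradicts (6).

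Thus $d(Q)\le2$ for all $Q\in X$ and every $F$. By (6), the output is maximum.

### 5.3 Complexity

Consider twice the number of pieces plus the number of blocks. This quantity is $2n$ after each augmentation, and it decreases in each shrinking. If $|\mathcal N|\ge2$, a piece disappears and at most one block is gained. If $|\mathcal N|=1$, then $e_i$ is a loop of $H$. Its ends in $G$ lie in no common block, so at least two blocks are merged.

There are at most $n$ augmentations, and hence $O(n^2)$ executions of Step 1. Each needs one ordinary maximum 2-matching computation and $O(n)$ feasibility tests. We have proved the following.

**Theorem 15.** *Let $(G,\mathcal U)$ be robust. Given the oracle and the subroutine described above, a maximum $\mathcal U$-free 2-matching can be found in polynomial time with $O(n^3)$ oracle calls.*

Robustness cannot be omitted here, and neither can bipartiteness in the algorithm of [16].

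**Theorem 16.** *For every $r\ge1$ there is a graph on $4r+3$ vertices with the following property. Every deterministic oracle algorithm that decides whether a $\mathcal U$-free 2-factor exists makes at least $2^r$ oracle calls for some family $\mathcal U$ whose members induce complete graphs.*

*The same holds for a nonbipartite graph on $8r+4$ vertices and families whose members induce complete bipartite graphs with equal color classes.*

*Proof.* Take a complete graph on a set $K$ of $r+3$ vertices, and fix three of them forming a set $K_0$. Glue a separate copy of $K_4$ at each vertex of $K\setminus K_0$. Put
$$\mathcal U_0=\{U\mid K_0\subseteq U\subseteq K\}.$$

Every cycle lies in a block of this graph. In any 2-factor, the cycles inside $K$ therefore cover a member of $\mathcal U_0$, so no 2-factor is $\mathcal U_0$-free. On the other hand, for each $A\in\mathcal U_0$ there is a $(\mathcal U_0\setminus\{A\})$-free 2-factor. It consists of a Hamilton cycle of $G[A]$ and a triangle or a square in each copy of $K_4$.

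Let the oracle always return a smallest closed member. If a query $F$ closes some member of $\mathcal U_0$, the unique smallest one is the vertex set $U_F$ of the cycles of $F$ that meet $K_0$. The answers for $\mathcal U_0$ and $\mathcal U_0\setminus\{A\}$ thus differ only when $A=U_F$. After fewer than $|\mathcal U_0|=2^r$ calls on $\mathcal U_0$, some $A$ has not been returned, and the algorithm cannot distinguish the two families.

For the second assertion, let $G[K]$ be $K_{r+2,r+2}$ and let $K_0$ induce a square. Let $\mathcal U_0$ consist of the sets between $K_0$ and $K$ with equally many vertices of each color. There are $\binom{2r}{r}\ge2^r$ of them, and the argument is unchanged. □
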